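# A Trust-Region Algorithm for General Nonlinear Programming with a Quasi-Polynomial Smoothed Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized active-set trust-region algorithm is presented for nonconvex problems with equality and inequality constraints. The functions are assumed to have Lipschitz Hessians, and a level set of the constraint violation is assumed to be bounded. On every such problem, either the algorithm converges quadratically to a certified strict local minimizer, or every limit point of its major iterates is a feasible or infeasible Fritz John point. The main theorem concerns an objective that carries a small random linear term unknown to the algorithm. With any prescribed probability less than one, a quasi-polynomial number of iterations yields either the certificate or an approximately stationary point where the nearly active or violated constraints have nearly dependent gradients. After the certificate, $\log\log(1/\varepsilon)$ further iterations locate the minimizer to within $\varepsilon$. The bound is polynomial if the number of inequality constraints is polylogarithmic, whatever the number of equality constraints.

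**Key Words:** Nonlinear programming, trust region, active set, global convergence, local minimizers, smoothed analysis, Fritz John points.

**AMS subject classifications.** 65K05, 90C30, 90C60.

## 1. Introduction

This paper concerns the general nonlinear programming problem

$$\text{minimize } f(x)+a^Tx\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$. The vector $a$ is a perturbation of the objective and may be zero. The algorithm evaluates only the sum $f(x)+a^Tx$ and is not told $a$.

Write $c=(h,g)$, and let $E$ and $I$ index the equality and the inequality components. The Lagrangian is $f(x)+a^Tx+y^Tc(x)$, and its Hessian in $x$ is

$$H(x,y)=\nabla^2f(x)+\sum_i y_i\nabla^2c_i(x).$$

Let $A(x)=E\cup\{i\in I:c_i(x)\ge0\}$. As in Dennis, El-Alem, and Williamson (1999)[8], let $W(x)$ be the 0-1 diagonal matrix that indicates $A(x)$. The constraint violation is $v(x)=\|W(x)c(x)\|$.

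El-Alem and El-Sobky (1997)[10] used this active set to build an algorithm whose steps come from ball-constrained quadratic subproblems. Their main theorem states that a subsequence of the iterates satisfies the Fritz John or the KKT conditions in the limit. It assumes, among other things, that $\nabla h$ has full column rank and that the multiplier estimates are bounded. It gives no bound on the work, and the limit need not be a minimizer.

Later work has weakened the constraint qualifications needed for a KKT limit; see Andreani, Haeser, Prado, and Secchin (2025)[2]. It has also bounded the work needed to reach an $\varepsilon$-approximate stationary point. Hinder and Ye (2018)[15] need $O(\varepsilon^{-7/4})$ trust-region subproblems for inequality constraints and a strictly feasible start. Li and Milz (2026)[17] need $O(\varepsilon^{-2})$ outer iterations and allow an infeasible start. Dimou and O'Neill (2026)[9] obtain the order $\varepsilon^{-3/2}$ in the gradient tolerance for regular equality constraints. Carmon, Duchi, Hinder, and Sidford (2020)[7] showed that this order cannot be improved by a dimension-free worst-case bound, even without constraints.

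These bounds are exponential in the number of digits requested, and the point returned need not be near a local minimizer. Both limitations appear unavoidable in the worst case. Ahmadi and Zhang (2022)[1] proved that it is NP-hard to approximate a local minimizer of a quadratic over a polytope. Fearnley, Goldberg, Hollender, and Savani (2024)[12] proved that finding a KKT point of a quadratic over a box is CLS-complete.

Perturbed problems behave better. Spingarn and Rockafellar (1979)[20] showed that local minimizers are nondegenerate for almost every perturbation, but gave no quantitative bound. Goyens and Royer (2024)[14] obtained a $\log\log(1/\varepsilon)$ bound for a trust-region method, in terms of constants that measure the nondegeneracy of all critical points.

A perturbation does not make such constants moderate. On $[0,1]^{n-1}\times[-1,1]$, with $n\ge2$, consider

$$f(x)=\tfrac13x_n^3+x_n\Big(\sum_{i<n}2^{-i}x_i-\tfrac12\Big)+2\sum_{i<n}x_i(1-x_i).$$

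For any $a$ with all $|a_i|\le 1/4$, choose $x_1,\dots,x_{n-1}\in\{0,1\}$ so that $e=\frac12-a_n-\sum_{i<n}2^{-i}x_i$ lies in $(0,2^{1-n}]$. Then $x_n=\sqrt e$ gives a local minimizer whose reduced Hessian is $2\sqrt e\le2^{(3-n)/2}$. Thus every small perturbation leaves an exponentially ill-conditioned minimizer.

We show that an algorithm can avoid such points, in the smoothed model of Spielman and Teng (2004)[19]. Assume Lipschitz Hessians and a bounded level set of $v$, with all bounds given by a known constant $L$. Let $a$ be random with spread $\sigma$ in the sense of Section 3. For $\kappa,\zeta\in(0,1]$, put

$$\Lambda=n+m+p+L+\frac1\sigma+\frac1\kappa+\frac1\zeta,\qquad \nu=\min\{n,p\},\qquad Q=\Lambda^{C\left(1+\frac{\log(\nu+1)}{\log\log\Lambda}\right)}, \tag{1.2}$$

where $C$ is an absolute constant. Theorem 8.2 states that, with probability at least $1-\zeta$, one of two things happens. Either the algorithm comes within $\varepsilon$ of a strict local minimizer of (1.1) in

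$$Q+\lceil\log\log(1/\varepsilon)\rceil$$

iterations, for all small $\varepsilon$ at once, or within $Q$ iterations it finds a $\kappa$-approximate stationary point where constraint regularity fails at level $\kappa$. The second outcome cannot occur if the constraints are regular at that level throughout the level set.

We know of no earlier bound for this class of problems that is both subexponential in the dimension and polylogarithmic in $1/\varepsilon$, even for a box or a sphere. The bound does not replace the worst-case results above, since it needs a random $a$ and depends on $n$. For every fixed $a$, including $a=0$, Theorem 8.1 gives a Fritz John conclusion at every limit point, with no rank or multiplier assumption.

The algorithm solves a sequence of problems whose linear terms follow a short random walk ending at the given problem. The length of the walk is also random, so the given problem looks like a typical member of the sequence. Large moves of the computed solution produce, on average, large decreases of the merit function, and they must therefore be rare. This is Lemma 6.2, the central estimate of the paper. It requires no global minimization.

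Several ideas have precedents. Stability of *global* minimizers under random linear terms is used by Beier and Vöcking (2006)[4] and by Suggala and Netrapalli (2020)[21]. Paths of random instances are followed by Beltrán and Pardo (2009)[5] and by Bürgisser and Cucker (2011)[6] to solve complex polynomial systems, and they appear in the hardness proofs of Huang and Sellke (2025)[16]. Lemma 7.3 balances a union bound against a codimension, as in the analyses of local max-cut by Etscheid and Röglin (2017)[11] and by Angel, Bubeck, Peres, and Wei (2017)[3]. The quadratic penalty function and the final Newton iteration are classical [13].

Section 2 describes the algorithm, and Section 3 lists the assumptions. Section 4 defines the kinds of stationary points that occur. The analysis occupies Sections 5–8, and Section 9 closes with some remarks.

Norms are Euclidean, and logarithms are to base 2. The columns of $\nabla c$ are the gradients $\nabla c_i$. An index set used as a subscript selects components or columns. An *iteration* is one trust-region subproblem or one Newton step, and it needs one new evaluation of the functions and their first two derivatives. Arithmetic is exact.

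## 2. Algorithm Outline

The algorithm proceeds in rounds $b=2,3,\dots$, each starting from the same point $x_0$. In round $b$, let $J$ be the least nonnegative integer with $b^J>\nu$, and set

$$\omega=2^{-b},\qquad \eta=\omega^{6J+9},\qquad \rho=\eta^{-2},\qquad \delta_{min}=\eta^4,\qquad N=\omega^2\eta^{-2}. \tag{2.1}$$

The trust-region iterates are kept in

$$\Omega=\{x:v(x)\le v(x_0)+1\}.$$

### 2.1. Computing a Trial Step

For a linear term $a'$, the merit function is

$$\Phi(x;a')=f(x)+a'^Tx+\frac\rho2v(x)^2 .$$

With the multiplier estimate $y(x)=\rho W(x)c(x)$, its gradient and model Hessian are

$$\nabla\Phi(x;a')=\nabla f(x)+a'+\nabla c(x)y(x),\qquad B(x)=H(x,y(x))+\rho\nabla c(x)W(x)\nabla c(x)^T.$$

The trial step is a global solution of

$$\text{minimize } \nabla\Phi(x;a')^Ts+\tfrac12s^TB(x)s\quad\text{subject to}\quad\|s\|\le\delta. \tag{2.2}$$

This is the standard subproblem of unconstrained optimization; see Moré and Sorensen (1983)[18]. Ties are broken by a fixed measurable rule that depends only on the data of (2.2).

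### 2.2. Testing the Step and Updating $\delta$

Let $Pred$ be minus the optimal value of (2.2), and let $Ared=\Phi(x;a')-\Phi(x+s;a')$.

**Algorithm 2.1.** *(Descent from $x\in\Omega$ with linear term $a'$)*

*Step 0.* Set $\delta=1$.

*Step 1.* Compute $s$ from (2.2).

*Step 2.* If $x+s\in\Omega$ and $Ared\ge\delta^3$, replace $x$ by $x+s$ and $\delta$ by $\min\{2\delta,1\}$, and go to Step 1.

*Step 3.* If $\delta=\delta_{min}$, return $x$. Otherwise halve $\delta$ and go to Step 1.

### 2.3. Testing the Last Point of a Round

Let $\hat x$ be the last point of a round. Put $A=A(\hat x)$, $\hat y=y(\hat x)$, and $z_0=(\hat x,\hat y_A)$. For $z=(x,y_A)$, with the other multipliers equal to zero, define

$$F(z)=\begin{pmatrix}\nabla f(x)+a+\nabla c_A(x)y_A\\ c_A(x)\end{pmatrix},\qquad M(z)=F'(z)=\begin{pmatrix}H(x,y)&\nabla c_A(x)\\ \nabla c_A(x)^T&0\end{pmatrix}.$$

The *reduced Hessian* is $Z^TH(x,y)Z$, where the columns of $Z$ are an orthonormal basis of the null space of $\nabla c_A(x)^T$. It counts as positive definite if that space is trivial.

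Strict complementarity is measured by

$$u_i(x)=y_i(x)+\min\{c_i(x),0\},\qquad i\in I.$$

Thus $u_i(x)$ is the multiplier estimate if $i\in A(x)$, and it is the negative number $c_i(x)$ otherwise.

Let $\hat L=4L(m+p+1)(1+\|\hat y\|)$, with $L$ as in Section 3. We call $\hat x$ *certified* if the following hold.

- **T1.** $8\hat L\omega\le1$ and $\|F(z_0)\|\le\eta^2/\omega$.
- **T2.** $|u_i(\hat x)|\ge\eta$ for all $i\in I$.
- **T3.** $M(z_0)$ is nonsingular, $\|M(z_0)^{-1}\|\le2\omega^{-4}$, and the reduced Hessian at $z_0$ is positive definite.

### 2.4. Main Algorithm

**Algorithm 2.2.** *(The Main Algorithm)*

*Step 0. (Initialization)* Given $x_0$ and $L$, set $b=2$.

*Step 1. (Draw the walk)* Compute the parameters (2.1). Independently draw $T$ uniformly from $\{N+1,\dots,2N\}$ and standard Gaussian vectors $\xi_2,\dots,\xi_T\in\mathbb R^n$. Set

$$a_k=a-\eta\sum_{i=k+1}^T\xi_i,\qquad k=1,\dots,T.$$

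*Step 2. (Follow the walk)* For $k=1,\dots,T$, select the first of $x_0,\dots,x_{k-1}$ that has the least value of $\Phi(\cdot\,;a_k)$. Run Algorithm 2.1 from that point with linear term $a_k$, and call the result $x_k$.

*Step 3. (Test)* Set $\hat x=x_T$. If $\hat x$ is not certified, increase $b$ by one and go to Step 1.

*Step 4. (Newton iteration)* For $j=0,1,\dots$, set $z_{j+1}=z_j-M(z_j)^{-1}F(z_j)$.

The points $\hat x$ are the *major iterates*. Only the known offsets $a_k-a$ are added to the given objective, so $a$ itself is never needed. The selection in Step 2 uses stored function values. It guarantees that

$$\Phi(x_k;a_k)\le\Phi(x_i;a_k),\qquad 0\le i<k. \tag{2.3}$$

## 3. Assumptions

The first two assumptions are in force throughout the paper.

**A1.** The functions $f$ and $c$ are twice continuously differentiable on $\mathbb R^n$.

**A2.** There is $L\ge1$ such that $\Omega\subset\{x:\|x\|\le L\}$. On the ball $\|x\|\le L+1$, each of $f,c_1,\dots,c_{m+p}$ has value, gradient, and Hessian bounded in norm by $L$, and each Hessian is Lipschitz with constant $L$.

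Such an $L$ exists whenever $\Omega$ is bounded and the Hessians are locally Lipschitz. The third assumption is needed only for the iteration bound.

**A3.** The vector $a$ is random, is independent of the algorithm's draws, and satisfies $\mathbb E\|a\|\le L$. There is $\sigma\in(0,1]$ such that, for every $w\in\mathbb R^n$, the total variation distance between the laws of $a$ and $a+w$ is at most $\|w\|/\sigma$. The data $f$, $c$, and $x_0$ are not random.

For example, $a$ may be Gaussian with covariance $\sigma^2$ times the identity. It may also be uniform on a cube of side $\sigma\sqrt n$. The algorithm does not use $\sigma$.

## 4. Stationary Points

**Definition 4.1.** A feasible point $x$ is a *feasible Fritz John point* if there is $(\gamma,y)\ne0$ such that

$$\gamma(\nabla f(x)+a)+\nabla c(x)y=0,\qquad\gamma\ge0,\qquad y_i\ge0\ \text{ and }\ y_ic_i(x)=0\quad(i\in I).$$

It is a *KKT point* if one can take $\gamma=1$. A point is an *infeasible Fritz John point* if $v(x)>0$ and $\nabla c(x)W(x)c(x)=0$.

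The last notion treats $h$ and $g$ alike. The corresponding notion in [10] requires $h(x)=0$, which is obtained there from the rank assumption on $\nabla h$.

**Definition 4.2.** A KKT point is a *nondegenerate local minimizer* if its active gradients are linearly independent, the multipliers of its active inequalities are positive, and its reduced Hessian is positive definite.

Such a point is a strict local minimizer by the second-order sufficiency theorem [13].

**Definition 4.3.** Let $A_\kappa(x)=E\cup\{i\in I:c_i(x)\ge-\kappa\}$. The point $x$ is *$\kappa$-regular* if $\|\nabla c_{A_\kappa(x)}(x)e\|\ge\kappa\|e\|$ for all $e$. It is *$\kappa$-stationary* if one of the following holds:

1. $v(x)\le\kappa$, and $\|\nabla f(x)+a+\nabla c(x)y\|\le\kappa$ for some $y$ supported on $A(x)$ with $y_I\ge0$.
2. $v(x)>\kappa$, and $\|\nabla c(x)W(x)c(x)\|\le\kappa v(x)$.

The next two lemmas justify the word "certified". The second is a Kantorovich-type argument.

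**Lemma 4.1.** *If $M(z)$ is nonsingular, then $\nabla c_A(x)$ has full column rank, and every eigenvalue $\theta$ of the reduced Hessian satisfies $|\theta|\ge1/\|M(z)^{-1}\|$.*

*Proof.* A null vector $e$ of $\nabla c_A$ would give the null vector $(0,e)$ of $M$. Let $w$ be a unit eigenvector for $\theta$, and put $d=Zw$. Then $Hd-\theta d$ lies in the range of $\nabla c_A$. Hence $M(d,e)=(\theta d,0)$ for some $e$, and $1\le\|(d,e)\|\le\|M^{-1}\|\,|\theta|$. □

**Lemma 4.2.** *Assume A1–A2. If $\hat x$ is certified, then $z_j$ converges Q-quadratically to a pair $z_*$ consisting of a nondegenerate local minimizer of (1.1) and its active multipliers. Moreover, $\|z_j-z_*\|\le2^{-2^j}$ for all $j\ge0$.*

*Proof.* By A2, $M$ is Lipschitz with constant $\hat L$ on the unit ball about $z_0$. Let $U$ be the closed ball about $z_0$ of radius $\varrho=8\omega^{-4}\|F(z_0)\|$. From T1 and $\eta\le\omega^9$,

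$$\hat L\varrho\le\eta^2\omega^{-6}\le\eta\omega^3\le\omega^4/4 .$$

Hence $\|M(z)^{-1}\|\le4\omega^{-4}$ on $U$. By Lemma 4.1 and continuity, the reduced Hessian is positive definite throughout $U$. Also $\varrho\le L\varrho<\eta$. Therefore T2 shows that on $U$ we have $y_i>0$ for $i\in A\cap I$ and $c_i(x)<0$ for $i\notin A$.

While the iterates remain in $U$,

$$\|z_{j+1}-z_j\|\le4\omega^{-4}\|F(z_j)\|,\qquad \|F(z_{j+1})\|\le8\hat L\omega^{-8}\|F(z_j)\|^2\le\omega^{-9}\|F(z_j)\|^2 .$$

The numbers $t_j=\omega^{-9}\|F(z_j)\|$ thus satisfy $t_{j+1}\le t_j^2$, with $t_0\le\omega^8<1/2$. By induction the residuals at least halve, the step lengths sum to at most $\varrho$, and all iterates lie in $U$.

The limit satisfies $F(z_*)=0$ and $\|z_j-z_*\|\le8\omega^5t_j\le2^{-2^j}$. The properties established on $U$ give Definition 4.2. Finally, Taylor's theorem gives $\|z_{j+1}-z_*\|\le2\hat L\omega^{-4}\|z_j-z_*\|^2$. □

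## 5. Technical Lemmas

From now on, fix $\kappa,\zeta\in(0,1]$ and let $\Lambda$ be as in (1.2). When A3 is not assumed, take $\sigma=1$. We use two conventions.

- $O(X)$ denotes a quantity of norm at most $\Lambda^{C'}X$, where $C'$ is an absolute constant.
- "$\omega$ is small" means that $\omega\le\Lambda^{-C'}$ for a sufficiently large absolute constant $C'$.

In particular, the hidden factors do not depend on the round, on the linear terms, or on any iteration or scale index.

By A2, on the ball $\|x\|\le L+1$ the function $v$ is $O(1)$-Lipschitz, $\nabla\Phi$ is $O(\rho)$-Lipschitz, and $B=O(\rho)$. On any ball within it where $W$ is constant, $B$ is the Hessian of $\Phi$ and is $O(\rho)$-Lipschitz.

The first lemma bounds the cost of one descent.

**Lemma 5.1.** *Assume A1–A2. Algorithm 2.1 stops after $O((1+\|a'\|)\eta^{-14})$ iterations.*

*Proof.* The function $\Phi(\cdot\,;a')$ varies by $O(\rho+\|a'\|)$ on $\Omega$. Each accepted step lowers it by at least $\delta_{min}^3=\eta^{12}$. The number of rejected steps exceeds the number of accepted steps by at most $1+\log(1/\delta_{min})$. □

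The second describes the point returned.

**Lemma 5.2.** *Assume A1–A2. If $\omega$ is small and $\|a_k\|\le1/\omega$, then*

$$v(x_k)^2\le v(x_0)^2+4L(1+\|a_k\|)\eta^2,\qquad \nabla\Phi(x_k;a_k)=O(\eta^2). \tag{5.1}$$

*If also $|u_i(x_k)|\ge\eta$ for all $i\in I$, then the least eigenvalue of $B(x_k)$ is at least $-O(\eta^2)$.*

*Proof.* The first inequality follows from (2.3) with $i=0$ and from A2. For small $\omega$ it gives $v(x_k)\le v(x_0)+1/2$. Hence the ball of radius $\delta=\delta_{min}$ about $x_k$ lies in $\Omega$, and the last step was rejected because $Ared<\delta^3$.

Comparison with the steepest descent step gives $Pred\ge\delta\|\nabla\Phi(x_k;a_k)\|-O(\rho\delta^2)$. Also $|Ared-Pred|=O(\rho\delta^2)$. Thus $\nabla\Phi(x_k;a_k)=O(\rho\delta)=O(\eta^2)$.

Under the additional hypothesis, $|c_i(x_k)|\ge\eta/\rho=\eta^3>L\delta$ for all $i\in I$. So $W$ is constant on the ball, and $|Ared-Pred|=O(\rho\delta^3)$. If $\theta$ is the least eigenvalue of $B(x_k)$, a suitably signed eigenvector gives $Pred\ge-\theta\delta^2/2$. Hence $-\theta\le O(\rho\delta)=O(\eta^2)$. □

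## 6. Average Decrease in the Merit Function

In this section and the next we study one round, regarded as being run whatever the outcome of the earlier rounds.

The algorithm generates the walk backward from $a$. It is easier to analyze the *forward model*, in which $a_1$ has the law of $a$ and

$$a_{k+1}=a_k+\eta\xi_{k+1},\qquad k=1,2,\dots$$

Here $a_1$, $T$, and the standard Gaussian vectors $\xi_k$ are independent. The points $x_k$ are defined for all $k$ by the rule of Step 2, and the test is applied to $x_T$ with $a_T$ in place of $a$. In this model $x_k$ is a function of $a_1,\dots,a_k$, and $T$ is independent of the whole sequence.

**Lemma 6.1.** *Assume A3. The laws of $(T,a_1,\dots,a_T)$ in the algorithm and in the forward model differ by $O(\omega)$ in total variation.*

*Proof.* The variables $T,\xi_2,\dots,\xi_T$ have the same law in both. Condition on them, and put $w=\eta\sum_{i=2}^T\xi_i$. Then $a_1$ has the law of $a-w$ in the algorithm and the law of $a$ in the forward model. In both cases $a_1$ determines the rest of the walk in the same way. By A3, the distance is at most

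$$\mathbb E\|w\|/\sigma\le\eta\sqrt{2Nn}/\sigma=\omega\sqrt{2n}/\sigma.\qquad\square$$

We work in the forward model until Lemma 7.5. Doob's maximal inequality gives

$$\mathbb E\max_{k\le3N}\|a_k\|\le L+2\eta\sqrt{3Nn}=O(1). \tag{6.1}$$

Let $k_0$ be the first $k\ge1$ with $\rho v(x_k)^2\le1$, and let $k_0=\infty$ if there is none. Let $\chi_k$ be the indicator of $\{k\ge k_0\}$. It depends only on $a_1,\dots,a_k$.

The following lemma shows that, at a random time after $k_0$, the computed solution moves in proportion to the linear term. The factor of proportionality does not involve $\rho$.

**Lemma 6.2.** *Assume A1–A3. Let $1\le l\le N$ be an integer, and let $r=\eta\sqrt l$. Then*

$$\mathbb E\big[\chi_{T-l}\|x_T-x_{T-l}\|\big]=O(r/\omega^2).$$

*Proof.* Put $\phi_k=\Phi(x_k;a_k)$ and

$$G_k=\Phi(x_k;a_{k+2l})-\phi_{k+2l}.$$

We bound the expectation of $\chi_kG_k$ from below and from above.

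By (2.3), $G_k\ge0$. Two more applications of (2.3) give

$$\begin{aligned}G_k&\ge\Phi(x_k;a_{k+2l})-\Phi(x_{k+l};a_{k+2l})\\&=\big[\Phi(x_k;a_{k+l})-\phi_{k+l}\big]+(a_{k+2l}-a_{k+l})^T(x_k-x_{k+l})\\&\ge(a_{k+2l}-a_{k+l})^T(x_k-x_{k+l}).\end{aligned}$$

Given $a_1,\dots,a_{k+l}$, the last expression is a centered Gaussian with standard deviation $r\|x_k-x_{k+l}\|$. Since $G_k$ is at least its positive part,

$$\mathbb E[\chi_kG_k]\ge\frac r{\sqrt{2\pi}}\,\mathbb E\big[\chi_k\|x_k-x_{k+l}\|\big]. \tag{6.2}$$

For the upper bound, write

$$G_k=\phi_k-\phi_{k+2l}+(a_{k+2l}-a_k)^Tx_k .$$

The last term has mean zero given $a_1,\dots,a_k$. Therefore

$$\mathbb E[\chi_kG_k]=\mathbb E[\chi_k(\phi_k-\phi_{k+2l})]. \tag{6.3}$$

If $k\ge k_0$, then A2 and (2.3) give

$$-L-L\|a_k\|\le\phi_k\le\Phi(x_{k_0};a_k)\le L+L\|a_k\|+\tfrac12 .$$

Sum (6.3) over $N+1-l\le k\le2N-l$. For each realization, the indices with $\chi_k=1$ form an interval. The sum therefore telescopes to at most $4l$ terms $\pm\phi_k$ with $k_0\le k\le3N$. By (6.1), its expectation is $O(l)$.

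The index $T-l$ is uniform on the range of summation and is independent of the walk. So (6.2) bounds the required expectation by $O(l/(Nr))$. Finally, $l/N=r^2/\omega^2$. □

## 7. Intermediate Results

We now compare the last point with earlier points at several scales. For $j=1,\dots,J+1$, put

$$s_j=\omega^{6j},\qquad r_j=\omega^3s_j,\qquad l_j=r_j^2/\eta^2 .$$

The $l_j$ are integers with $1=l_{J+1}\le l_j\le l_1=\omega^{16}N$, and $r_{J+1}=\eta$. Note also that $J\le\nu=O(1)$. Write

$$\hat a=a_T,\qquad a^{(j)}=a_{T-l_j},\qquad x^{(j)}=x_{T-l_j},\qquad y^{(j)}=y(x^{(j)}),\qquad H^{(j)}=H(x^{(j)},y^{(j)}).$$

Let $\mathcal F_j$ be the information in $T,a_1,\dots,a_{T-l_j}$. Given $\mathcal F_j$, the vector $(\hat a-a^{(j)})/r_j$ is standard Gaussian.

All lemmas of this section assume A1–A3 and that $\omega$ is small.

**Lemma 7.1.** *There are a constant $K_1=O(1)$ and an event $\mathcal G$, of probability at least $1-\zeta/4-O(\omega)$, on which $\|a_k\|\le K_1$ for all $k\le3N$. Moreover, on*

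$$\mathcal R=\mathcal G\cap\{\hat x\text{ is }\kappa\text{-regular}\}$$

*we have $\hat y=O(1)$, $\|\hat x-x^{(j)}\|\le s_j$, and $\|\hat a-a^{(j)}\|\le s_j$ for every $j$.*

*Proof.* Let $\mathcal G$ be the intersection of three events.

The first is $\max_{k\le3N}\|a_k\|\le K_1$. By (6.1), it fails with probability at most $\zeta/4$ for a suitable $K_1=O(1)$.

The second is $k_0\notin(T-l_1,T]$. Since $T$ is independent of $k_0$, it fails with probability at most $l_1/N=\omega^{16}$.

The third is that $\chi_{T-l_j}\|\hat x-x^{(j)}\|\le s_j$ and $\|\hat a-a^{(j)}\|\le s_j$ for all $j$. The expectations of these quantities are $O(\omega s_j)$, by Lemma 6.2, and $O(\omega^3s_j)$, respectively. By Markov's inequality, this event fails with probability $O(\omega)$.

On $\mathcal R$, (5.1) gives $\nabla c(\hat x)\hat y=O(1)$. The vector $\hat y$ is supported on $A_\kappa(\hat x)$, so regularity gives $\hat y=O(1)$. Hence $\rho v(\hat x)^2=\|\hat y\|^2/\rho\le1$, and so $k_0\le T$. By the second event, $k_0\le T-l_1$. Thus every $\chi_{T-l_j}$ equals one. □

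The next lemma extends these estimates to the multipliers.

**Lemma 7.2.** *There is a constant $1\le K_2=O(1)$ such that the following hold on $\mathcal R$ for every $j$. The matrix $\nabla c_{A_\kappa(\hat x)}(x^{(j)})$ has full column rank and least singular value at least $\kappa/2$. Also $y^{(j)}=O(1)$, and*

$$\|\hat y-y^{(j)}\|\le K_2s_j,\qquad\|u(\hat x)-u(x^{(j)})\|\le K_2s_j, \tag{7.1}$$

$$\hat a=a^{(j)}-H^{(j)}(\hat x-x^{(j)})-\nabla c(x^{(j)})(\hat y-y^{(j)})+O(s_j^2), \tag{7.2}$$

$$c(\hat x)=c(x^{(j)})+\nabla c(x^{(j)})^T(\hat x-x^{(j)})+O(s_j^2). \tag{7.3}$$

*Proof.* Since $\|\hat x-x^{(j)}\|\le\omega^6$, A2 gives the singular value bound and the inclusion $A(x^{(j)})\subset A_\kappa(\hat x)$. Then (5.1) at $x^{(j)}$ gives $y^{(j)}=O(1)$.

Subtract the gradient estimates (5.1) at the two points. This gives $\nabla c(\hat x)(\hat y-y^{(j)})=O(s_j)$. Both multipliers are supported on $A_\kappa(\hat x)$, so $\hat y-y^{(j)}=O(s_j)$. The bound for $u$ follows from its definition.

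Equation (7.2) follows from the same two gradient estimates by expanding $\nabla f(x)+\nabla c(x)y$ about $(x^{(j)},y^{(j)})$ and using $\eta\le s_j$. Equation (7.3) is Taylor's theorem. □

We turn to strict complementarity. Let

$$n_j=\#\{i\in I:|u_i(\hat x)|\le3K_2s_j\}.$$

Given $\mathcal F_j$, at most $n_j$ constraints have an undetermined status at $\hat x$. We use this to show that $n_j$ is unlikely to exceed a bound that shrinks by the factor $b$ at each scale.

**Lemma 7.3.** *The event $\mathcal R\cap\{n_{J+1}>0\}$ has probability $O(\omega)$.*

*Proof.* The indices counted by $n_1$ belong to $A_\kappa(\hat x)$, so $n_1\le\nu$ on $\mathcal R$. Since $\nu/b^J<1$, the event in question is contained in the union of the events

$$\mathcal B_j=\mathcal R\cap\{n_j\le\nu/b^{j-1}\}\cap\{n_{j+1}>\nu/b^j\},\qquad j=1,\dots,J.$$

Fix $j$, and put

$$q=\lfloor\nu/b^j\rfloor+1,\qquad D=\{i\in I:|u_i(x^{(j)})|\le2K_2s_j\}.$$

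If $|D|<bq$, let $\mathcal P$ be the family of pairs $(A',S)$ of disjoint index sets such that

- $S\subset D$ and $|S|=q$;
- $A'\setminus D=A(x^{(j)})\setminus D$;
- $\nabla c_{A'\cup S}(x^{(j)})$ has full column rank.

Otherwise let $\mathcal P$ be empty. The family is determined by $\mathcal F_j$. Each index of $D$ lies in $A'$, in $S$, or in neither, so

$$|\mathcal P|\le3^{bq}\le\omega^{-2q}. \tag{7.4}$$

For each pair, let $\mathcal L(A',S)$ be the set of all vectors

$$a^{(j)}-H^{(j)}d-\nabla c(x^{(j)})(w-y^{(j)})$$

for which $w$ is supported on $A'$ and

$$c_{A'\cup S}(x^{(j)})+\nabla c_{A'\cup S}(x^{(j)})^Td=0. \tag{7.5}$$

This is an affine subspace determined by $\mathcal F_j$. Its dimension is at most $(n-|A'|-q)+|A'|=n-q$.

We claim that on $\mathcal B_j$ the vector $\hat a$ is close to one of these subspaces. By (7.1), $|D|\le n_j<bq$. Since $n_{j+1}\ge q$, there is a set $S$ of $q$ indices with

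$$|u_i(\hat x)|\le3K_2s_{j+1}\le K_2s_j.$$

By (7.1) again, $S\subset D$. Put $A'=A(\hat x)\setminus S$. For $i\in I\setminus D$, the numbers $u_i(\hat x)$ and $u_i(x^{(j)})$ are nonzero and have the same sign. Also $A'\cup S\subset A_\kappa(\hat x)$. Lemma 7.2 therefore shows that $(A',S)\in\mathcal P$.

For $i\in A'$ we have $c_i(\hat x)=\hat y_i/\rho=O(\eta^2)$. For $i\in S$, both $|c_i(\hat x)|$ and $|\hat y_i|$ are at most $|u_i(\hat x)|=O(s_{j+1})$. Furthermore, $\eta^2\le s_j^2\le s_{j+1}$.

By (7.3) and the singular value bound, $\hat x-x^{(j)}$ is thus within $O(s_{j+1})$ of a solution $d$ of (7.5). Likewise $\hat y$ is within $O(s_{j+1})$ of a vector supported on $A'$. Since $H^{(j)}=O(1)$, (7.2) gives

$$\operatorname{dist}(\hat a,\mathcal L(A',S))\le K_3s_{j+1}, \tag{7.6}$$

where the constant $K_3=O(1)$ does not depend on $j$. This proves the claim.

Now condition on $\mathcal F_j$ and fix a pair in $\mathcal P$. Choose $q$ orthonormal directions normal to its subspace. The components of $\hat a$ along them are independent Gaussians with standard deviation $r_j$. Inequality (7.6) confines each component to an interval of length $2K_3s_{j+1}$. Its conditional probability is therefore at most

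$$(K_3s_{j+1}/r_j)^q=(K_3\omega^3)^q.$$

By (7.4), $\Pr(\mathcal B_j)\le(K_3\omega)^q\le K_3\omega$. Summing over $j$ completes the proof. □

Once the active set is determined, only one matrix has to be examined.

**Lemma 7.4.** *The event that $\mathcal R$ holds, $n_{J+1}=0$, and T3 fails has probability $O(\omega)$.*

*Proof.* Take $j=J+1$ and $s=s_j=\eta/\omega^3$, so that $s\le\omega^6$. Let $M'$ be the matrix $M$ formed at $(x^{(j)},y^{(j)})$ with the index set $A(x^{(j)})$. Let $(d,e)$ be a unit eigenvector of $M'$ for an eigenvalue $\theta$ of least modulus. We choose it measurably with respect to $\mathcal F_j$.

Suppose that $\mathcal R$ holds and $n_{J+1}=0$. By (7.1), $A(x^{(j)})=A(\hat x)=A$. Both $c_A(\hat x)$ and $c_A(x^{(j)})$ are $O(\eta^2)$. Hence (7.2) and (7.3) give

$$M'\begin{pmatrix}\hat x-x^{(j)}\\ \hat y_A-y^{(j)}_A\end{pmatrix}=\begin{pmatrix}a^{(j)}-\hat a\\0\end{pmatrix}+O(s^2). \tag{7.7}$$

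First suppose that $|\theta|\le\omega^4$. The first block of the eigenvalue equation yields

$$\tfrac\kappa2\|e\|\le\|\nabla c_A(x^{(j)})e\|\le\omega^4+O(\|d\|).$$

Since $\|d\|+\|e\|\ge1$, it follows that $d\neq0$ and $1/\|d\|=O(1)$. Multiplying (7.7) by $(d,e)^T$ gives

$$\frac{|d^T(\hat a-a^{(j)})|}{\|d\|}=O(\omega^4s+s^2)=O(\omega\eta).$$

Given $\mathcal F_j$ and $d\ne0$, the left side is the modulus of a centered Gaussian with standard deviation $\eta$. This case therefore has probability $O(\omega)$.

Now suppose that $|\theta|>\omega^4$. Since $\|M(z_0)-M'\|=O(s)\le\omega^4/2$, we have $\|M(z_0)^{-1}\|\le2\omega^{-4}$. By Lemma 4.1, every eigenvalue of the reduced Hessian at $z_0$ has modulus at least $\omega^4/2$.

That matrix equals $Z^TB(\hat x)Z$. Because $n_{J+1}=0$, we have $|u_i(\hat x)|\ge\eta$ for all $i\in I$. Lemma 5.2 then shows that its eigenvalues are at least $-O(\eta^2)>-\omega^4/2$. They are therefore positive, and T3 holds. □

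We can now return to the algorithm itself.

**Lemma 7.5.** *In a round of Algorithm 2.2, the following holds with probability at least $1-\zeta/2$: $\|a\|\le K_1$, and $\hat x$ is either certified or not $\kappa$-regular.*

*Proof.* Consider the forward model. On $\mathcal R$ we have $\hat L=O(1)$ and

$$F(z_0)=(\nabla\Phi(\hat x;\hat a),\,\hat y_A/\rho)=O(\eta^2),$$

so T1 holds. If $n_{J+1}=0$, then T2 holds. By Lemmas 7.1, 7.3, and 7.4, the asserted event fails with probability at most $\zeta/4+O(\omega)$.

This event depends only on $(T,a_1,\dots,a_T)$. Lemma 6.1 transfers the bound to the algorithm at a further cost of $O(\omega)$. For small $\omega$, the total is at most $\zeta/2$. □

## 8. Global Convergence Theory

The first theorem needs no randomness in the problem. Its second alternative follows from the classical penalty argument.

**Theorem 8.1.** *Assume A1–A2. For every $a\in\mathbb R^n$ and every outcome of the random draws, one of the following holds.*

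1. *Algorithm 2.2 reaches Step 4, and the pairs $z_j$ converge Q-quadratically to a nondegenerate local minimizer of (1.1) and its multipliers.*
2. *There are infinitely many major iterates, they are bounded, and each of their limit points is a feasible or infeasible Fritz John point. If $x_0$ is feasible, then so is each limit point.*

*Proof.* Every round is finite by Lemma 5.1. If some major iterate is certified, Lemma 4.2 gives the first alternative.

Otherwise the major iterates form an infinite sequence in $\Omega$. Since $a_T=a$, (5.1) applies to them for all large $b$. Thus

$$\nabla f(\hat x)+a+\nabla c(\hat x)\hat y\to0. \tag{8.1}$$

Let $\hat x\to x_*$ along a subsequence. Dividing (8.1) by $\rho$ and using the continuity of $W(x)c(x)$ gives $\nabla c(x_*)W(x_*)c(x_*)=0$. This settles the case $v(x_*)>0$.

If $v(x_*)=0$, divide (8.1) by $\|(1,\hat y)\|$, and take a limit point $(\gamma,y)$ of the normalized vectors. We have $\hat y_I\ge0$, and $\hat y_i=0$ eventually if $i\in I$ and $c_i(x_*)<0$. Hence $(\gamma,y)$ satisfies Definition 4.1. The last assertion follows from the first inequality in (5.1). □

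We now state the main result.

**Theorem 8.2.** *There is an absolute constant $C$ with the following property. Assume A1–A3, let $\kappa,\zeta\in(0,1]$, and let*

$$Q=\Lambda^{C\left(1+\frac{\log(\nu+1)}{\log\log\Lambda}\right)}$$

*be as in (1.2). With probability at least $1-\zeta$ over $a$ and the random draws, Algorithm 2.2 does one of the following within $Q$ iterations.*

1. *It reaches Step 4. It then converges to a nondegenerate local minimizer $x_*$ of (1.1). For every $\varepsilon\in(0,1/2)$, it is within $\varepsilon$ of $x_*$ and its multipliers after $\lceil\log\log(1/\varepsilon)\rceil$ further iterations.*
2. *It produces a major iterate $\hat x\in\Omega$ that is $\kappa$-stationary but not $\kappa$-regular. If $x_0$ is feasible, then also $v(\hat x)\le\kappa$.*

*Proof.* Let $b_*=\lceil C_1\log\Lambda\rceil$, where the absolute constant $C_1\ge2$ is large enough that $\omega=2^{-b_*}$ is small. For the analysis, suppose that all rounds $2,\dots,b_*$ are run, even if an earlier one ends with a certificate.

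We first count the iterations. In round $b$, conditionally on $T$, we have $\mathbb E\|a_k\|\le L+\omega\sqrt{2n}$. There are at most $2N\le2\eta^{-2}$ descents. By Lemma 5.1, the expected number of iterations in the round is $O(\eta^{-16})$.

Since $J\le1+\log(\nu+1)/\log b$,

$$\log(1/\eta)=b(6J+9)\le15b+\frac{6b}{\log b}\log(\nu+1).$$

We have $b_*\ge4$, so $b/\log b\le b_*/\log b_*$ for $2\le b\le b_*$. Also $\log b_*\ge\log\log\Lambda$. For a suitable absolute $C$, the expected total over all these rounds is therefore at most $\zeta Q/2$. By Markov's inequality, the total exceeds $Q$ with probability at most $\zeta/2$.

Apply Lemma 7.5 to round $b_*$. With probability at least $1-\zeta$, its conclusion holds and the total is at most $Q$. Assume both.

If any of the rounds ends with a certificate, Lemma 4.2 gives the first alternative. Otherwise the major iterate $\hat x$ of round $b_*$ is not $\kappa$-regular, and $\|a\|\le K_1$. By (5.1),

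$$\|\nabla f(\hat x)+a+\nabla c(\hat x)\hat y\|=O(\eta^2)\le\kappa,$$

$$\|\nabla c(\hat x)W(\hat x)c(\hat x)\|=\|\nabla c(\hat x)\hat y\|/\rho=O(\eta^2)\le\kappa^2 .$$

The first estimate shows that $\hat x$ is $\kappa$-stationary if $v(\hat x)\le\kappa$. The second shows it if $v(\hat x)>\kappa$. If $x_0$ is feasible, (5.1) also gives $v(\hat x)=O(\eta)\le\kappa$. □

Regular constraints exclude the second alternative.

**Corollary 8.3.** *Assume A1–A3. Suppose that one of the following holds:*

- *every point of $\Omega$ is $\kappa$-regular;*
- *$x_0$ is feasible, and every point of $\Omega$ with $v(x)\le\kappa$ is $\kappa$-regular.*

*Then the first alternative of Theorem 8.2 occurs within $Q$ iterations with probability at least $1-\zeta$. If $\nu\le(\log\Lambda)^t$ for a fixed $t$, then $Q$ is bounded by a polynomial in $\Lambda$.*

*If $x_0$ is feasible and the active gradients are linearly independent at every feasible point, then the algorithm reaches Step 4 with probability one.*

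*Proof.* The first two assertions follow directly from Theorem 8.2.

For the last, suppose that for each $k$ there is a point of $\Omega$ with $v\le1/k$ that is not $(1/k)$-regular. A subsequence of these points converges to a feasible point $x_*$. Along it, the sets $A_{1/k}$ are eventually contained in $A(x_*)$. This contradicts linear independence at $x_*$. So the second hypothesis holds for some $\kappa>0$. The algorithm does not depend on $\zeta$, and we may let $\zeta\to0$. □

Two cases illustrate the corollary. Under A1–A3, if $p=0$ and $\nabla h$ has uniformly full column rank on $\Omega$, as is assumed in [10], then the bound is polynomial and $x_0$ need not be feasible.

For the box $[0,1]^n$, every point is $\frac13$-regular. If the objective is quadratic, then $F$ is affine and one Newton step is exact. Take $x_0$ in the box and coefficients in $[-1,1]$, and add independent Gaussian noise of standard deviation $\sigma$ to the linear coefficients. With probability at least $1-\zeta$, the algorithm then finds an exact strict local minimizer in a number of iterations that is quasi-polynomial in $n/(\sigma\zeta)$.

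## 9. Concluding Remarks

The theorem of El-Alem and El-Sobky gives a subsequence that is stationary in the limit. Under A1–A3 and regular constraints, the algorithm studied here gives a certified strict local minimizer, quadratic convergence, and a high-probability bound on the work done before that convergence begins. The bound holds even though the perturbed problem may have exponentially ill-conditioned minimizers. Without randomness or regularity, every limit point still satisfies Fritz John conditions.

The result has limits. It uses exact Lipschitz Hessians, a bounded level set, and a known constant $L$, none of which is required in [10]. The exponents are large, and no claim of practical efficiency is made. With many inequality constraints the bound is quasi-polynomial, because Lemma 7.3 uses about $\log\nu/\log\log\Lambda$ scales. We do not know whether a polynomial bound holds in that case, or whether $\kappa$-regularity can be weakened to a quantitative Mangasarian–Fromovitz condition.
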